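# A SHORT PROOF OF ORDER CONSISTENCY IN PENALIZED FINITE MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Khalili estimate the order of a finite mixture by penalizing small mixing proportions and the gaps between neighbouring component parameters. We give an elementary proof of their main theorem, that the estimated order is consistent. It rests on one union bound and one mean value calculation. It uses no strong identifiability, no limit theory for the likelihood ratio and no convergence rate for the mixing distribution. Their $n^{-1/4}$-neighbourhood can be replaced by a fixed one, and for the usual kernels it can be dropped. An example shows that the theorem needs some control of distant support points, which the original argument uses implicitly.

Short Title: ORDER CONSISTENCY

KEY WORDS: finite mixture model, order selection, penalized likelihood, SCAD.

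**1. Introduction.** An overfitted mixture is not a regular parametric model, so consistency proofs for estimators of its order tend to be long. Information criteria were studied by Leroux (1992), Keribin (2000) and Gassiat and van Handel (2013). Chen and Khalili (2006, 2008) instead fit a single large model, in which a nonsmooth penalty fuses the superfluous components. Their main result is that the correct number of components survives. We write CK for the 2006 paper, where this is Theorem 4, and we keep its labels for the conditions.

We know of two proofs. CK use the stochastic boundedness of the likelihood ratio (Dacunha-Castelle and Gassiat, 1999) to keep the fitted proportions away from zero. They then expand the likelihood to third order around an auxiliary estimator, using score equations, strong identifiability and an assumed $n^{-1/4}$ rate. Manole and Khalili (2021) treat vector parameters and prove a rate instead of assuming one. They use the same likelihood ratio theorem, together with the Hellinger–Wasserstein inequality of Ho and Nguyen (2016). Strong identifiability and convergence rates also underlie the related work of Khalili, Liu, Nguyen and Ho (2026) on mixtures of regressions.

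Our argument is as follows. No mixture improves on the true log-likelihood by more than $O(\log n)$, so the penalty confines the fitted support points to narrow blocks. When a block is dilated about its mean, the log-likelihood is nearly quadratic in the width. If a block has not collapsed, the quadratic coefficient must be large enough to pay the penalty. Widening the block to $n^{-1/3}$ would then gain far more than $\log n$, which is impossible.

Several ingredients are borrowed. The comparison with the true distribution, and the cancellation of the penalties on long gaps, come from CK. Lemma 1 is a one-scale version of a standard bracketing argument; see Wong and Shen (1995). Nguyen and Nguyen (2025) used a logarithmic bound of this kind, under essentially the same Lipschitz condition, to weaken the assumptions for BIC-type criteria. Merging support points at their mean appears, for example, in Do et al. (2024). We have not seen the widening step used for this problem. It is related in spirit to Landau's inequality between derivatives, and to lower bounds on nonzero coordinates in nonconvex regression (Chen, Xu and Ye, 2010).

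Sections 2 and 3 set up the model and the estimator. Section 4 states the results, Section 5 gives the example, and Section 6 discusses the scope of the argument. The proofs are in the Appendix.

**2. The finite mixture model.** Let $f(y;\theta)$, $\theta\in\Theta$, be densities with respect to a $\sigma$-finite measure $\nu$, where $\Theta\subset\mathbb R$ is compact. A member $G$ of $\mathcal M_K$ consists of points $\theta_1\le\dots\le\theta_K$ in $\Theta$ and proportions $\pi_j\ge0$ with sum one. Coinciding points keep their separate proportions. We also write $G$ for the corresponding distribution function, and put

$$f(y;G)=\sum_{j=1}^K\pi_jf(y;\theta_j),\qquad \|G-G'\|=\int|G(\theta)-G'(\theta)|\,d\theta .$$

This is the distance used by Chen (1995). For $S\subseteq\Theta$, let $\mathcal M_K(S)$ be the subclass with every $\theta_j$ in $S$.

The observations $Y_1,\dots,Y_n$ are independent with density $f_0=f(\cdot\,;G_0)$. Here $G_0$ has masses $\pi_{0k}>0$ at interior points $\theta_{01}<\dots<\theta_{0K_0}$ of $\Theta$, and $1\le K_0\le K$. Statements about $y$ refer to almost every $y$ with $f_0(y)>0$, and integrals in $y$ are over that set.

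**3. The order selection method.** Let $l_n(G)=\sum_i\log f(Y_i;G)$, and let $\eta_j=\theta_{j+1}-\theta_j$ be the gaps. For a constant $C_K>0$ and a function $p_n\ge0$, CK define

$$\tilde l_n(G)=l_n(G)-\sum_{j=1}^{K-1}p_n(\eta_j)+C_K\sum_{j=1}^K\log\pi_j .$$

The maximum penalized likelihood estimator $\hat G_n$ is a maximizer of $\tilde l_n$ over $\mathcal M_K$. Let $\hat K_n$ be its number of distinct support points.

The midpoints between consecutive $\theta_{0k}$ divide $\Theta$ into $K_0$ cells. Let $B_k$ be the event that $\hat G_n$ has exactly one support point in the $k$th cell. Theorem 4 of CK asserts that $P(\bigcap_kB_k)\to1$, under their conditions $A_1$–$A_5$ and $P_0$–$P_3$, provided $\hat G_n$ lies in an $n^{-1/4}$-neighbourhood of $G_0$.

**4. Asymptotic properties.** We need the following parts of CK's conditions on the penalty.

$P_0$. The function $p_n$ is non-decreasing, vanishes at $0$, and is differentiable outside a finite set.

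$P_2$. $n^{-1/2}\inf\{p_n'(\eta):0<\eta\le n^{-1/4}\log n\}\to\infty$.

$P_3$. There are $\delta_n\to0$ and $d_n=o(n)$ with $p_n(\eta)=d_n$ for all $\eta>\delta_n$.

The SCAD penalty of Fan and Li (2001), suitably tuned, satisfies them. Of the conditions on the kernel we need only parts of $A_2$ and $A_4$, restated in the Appendix. Fix $\epsilon>0$ so small that the intervals $N_k=[\theta_{0k}-2\epsilon,\theta_{0k}+2\epsilon]$ are disjoint, lie in $\Theta$, and lie in the neighbourhoods where $A_4$ holds. Put $N=\bigcup_kN_k$.

Call $S\subseteq\Theta$ *regular* if, for some $\nu$-integrable $H$,

$$|f(y;a)-f(y;b)|\le H(y)|a-b|,\qquad a,b\in S. \tag{1}$$

We shall see that $A_4$ makes $N$ regular. For the Poisson, binomial, normal location and normal scale kernels, every compact parameter interval is regular, because $\sup_\theta|\partial f/\partial\theta|$ is integrable.

**Theorem 1** *(Consistency of the estimated order). Assume $A_2$, $A_4$, $P_0$, $P_2$ and, if $K_0\ge2$, $P_3$. Let $E_n$ be the event that $\hat G_n\in\mathcal M_K(S)$ and that $\hat G_n$ has a support point within $\epsilon$ of every $\theta_{0k}$. Then*

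$$P(E_n\cap\{\hat K_n\ne K_0\})\to0$$

*in each of the following cases:*

*(a) $S=N$;*

*(b) $S=\Theta$, and $\Theta$ is regular;*

*(c) $S=\Theta$, and $\sup_{\mathcal M_K}l_n-l_n(G_0)=O_p(1)$.*

*In particular, $P(E_n)\to1$ implies $P(\bigcap_kB_k)\to1$.*

**Remark 1** CK do not define their neighbourhood, and it has two natural readings.

In the first, the support points of $\hat G_n$ lie within $O(n^{-1/4})$ of those of $G_0$, and conversely. This is how the expansions in their proof use it. Then $E_n$ holds with $S=N$ for large $n$. So case (a) proves their Theorem 4 under a subset of their conditions, with a fixed neighbourhood in place of a shrinking one.

In the second, only $\|\hat G_n-G_0\|=O_p(n^{-1/4})$ is assumed. If $G$ has no support point within $\epsilon$ of $\theta_{0k}$, then $G$ is constant on an interval at whose centre $G_0$ jumps, and

$$\|G-G_0\|\ge\epsilon\,\pi_{0k}. \tag{2}$$

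So consistency at any rate gives $P(E_n)\to1$ with $S=\Theta$. CK exclude distant support points by invoking the bound in (c). Thus case (c) covers every kernel for which their argument is valid, and case (b) replaces that bound by an elementary condition. The bound does not follow from $A_1$–$A_5$. Section 5 shows that in this second reading the statement is false under $A_1$–$A_5$ alone.

When $\Theta$ is regular, no hypothesis on $\hat G_n$ is needed.

**Theorem 2** *(Consistency without a neighbourhood). Assume the conditions of Theorem 1(b). Suppose also that $G_0$ is the only mixing distribution in $\mathcal M_K$ whose mixture density equals $f_0$ almost everywhere. Then $\|\hat G_n-G_0\|=o_p(1)$ and $P(\bigcap_kB_k)\to1$.*

**Remark 2** Both theorems include the homogeneous case $K_0=1$, which CK prove separately.

**5. An example.** This section only justifies the last sentence of Remark 1. It plays no part in the proofs of Theorems 1 and 2.

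Let $\Theta=[0.1,0.9]$ and $K=3$, and let $G_0$ have mass $1/2$ at each of $0.2$ and $0.4$. Take a smooth probability density $\beta$ supported in $[-1,1]$ with $\beta(0)=1$. Define a probability density made of spikes by

$$\kappa(z)=\sum_{m\ge1}h_m\,\beta\{2^mh_m(z-m)\},\qquad h_m=\exp(e^{m/3}).$$

Let $\chi:\Theta\to[0,1/2]$ be smooth, equal to $0$ on $[0.1,0.6]$ and to $1/2$ on $[0.8,0.9]$. For $y=(x,z)\in\{0,\dots,17\}\times(0,\infty)$, put

$$f(y;\theta)=\binom{17}{x}\theta^x(1-\theta)^{17-x}\Big[\{1-\chi(\theta)\}e^{-z}+\chi(\theta)\kappa(z-10\theta)\Big].$$

Use the penalty $p_n(\eta)=\sqrt n\,(\log n)\min(\eta,\,2n^{-1/4}\log n)$.

**Proposition 1** *This model satisfies CK's conditions $A_1$–$A_5$ and $P_0$–$P_3$. Moreover $\|\hat G_n-G_0\|=O_p(n^{-0.3})$, and yet $P(\hat K_n=3)\to1$.*

**6. Conclusion and further discussion.** Order consistency follows by comparing $\hat G_n$ with three explicit distributions: the true one, one with a block collapsed, and one with that block widened. No information matrix has to be nonsingular.

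The argument therefore also covers normal location mixtures with an unknown common standard deviation $\sigma$, a model outside CK's theory, when $\sigma$ ranges over a compact subset of $(0,\infty)$. The net in Lemma 1 then includes $\sigma$, which makes $2K$ free parameters. Lemma 2 is applied with $\sigma$ held at its fitted value, and $q(y)=Ce^{C|y|}$ serves for all $\sigma$. For Theorem 2, a finite normal mixture determines its components and their proportions (Teicher, 1963).

Like CK's theorem, our results concern the global maximizer. We do not reprove the results of Manole and Khalili (2021) on vector parameters, adaptive penalties or rates.

## APPENDIX: Regularity Conditions and Proofs

**Regularity Conditions**

Derivatives of $f$ are with respect to $\theta$, and expectations are under $f_0$. We list only what is used. Our $q$ is the function that CK call $q^2$.

$A_2$. The kernel $f(y;\theta)$ is twice differentiable in $\theta$ on $N$.

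$A_4$. For each $k$, $E|f'(Y;\theta_{0k})/f_0(Y)|<\infty$. There is a function $q$ with $Eq(Y)<\infty$ such that, for $j=1,2$ and $a,b,a',b'$ in the same $N_k$,

$$\left|\frac{f^{(j)}(y;a)}{f(y;b)}-\frac{f^{(j)}(y;a')}{f(y;b')}\right|\le q(y)\{|a-a'|+|b-b'|\}. \tag{3}$$

As in CK, the ratios presuppose that $f(y;\theta)>0$ on $N$.

These conditions make $N$ regular. Indeed, (3) with $j=1$ gives

$$|f'(y;\theta)|\le|f'(y;\theta_{0k})|+2\epsilon\,q(y)f(y;\theta_{0k}),\qquad\theta\in N_k.$$

The right side is integrable because $f(y;\theta_{0k})\le f_0(y)/\pi_{0k}$. So each $N_k$ is regular. On any regular set the kernel has an integrable envelope, by (1) and the boundedness of $\Theta$. Since the $N_k$ are a positive distance apart, their union is regular too.

The first lemma bounds the likelihood. Write $\rho(G)=\int\{f(y;G)f_0(y)\}^{1/2}d\nu$. By the Cauchy–Schwarz inequality, $\rho(G)\le1$, with equality only if $f(\cdot\,;G)=f_0$ almost everywhere.

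**Lemma 1** *Let $S$ be regular, and let $\mathcal G\subseteq\mathcal M_K(S)$ be a fixed set on which $\rho(G)\le\rho$, where $0<\rho\le1$. With probability tending to one,*

$$\sup_{G\in\mathcal G}l_n(G)\le l_n(G_0)+2n\log\rho+9K\log n .$$

**Proof.** By (1) and the envelope, $f(y;G)$ is Lipschitz in the $2K$ parameters of $G$, with an integrable Lipschitz constant $H_1(y)$. Take an $n^{-2}$-net of $\mathcal G$ consisting of $O(n^{4K})$ points $G'\in\mathcal G$. Every $f(\cdot\,;G)$ with $G\in\mathcal G$ lies below one of the functions $g=f(\cdot\,;G')+n^{-2}H_1$. Each of these satisfies $E\{g(Y)/f_0(Y)\}^{1/2}\le\rho+c/n$, where $c=\int(H_1f_0)^{1/2}d\nu<\infty$. Markov's inequality, applied to the square root of the product, gives

$$P\Big\{\prod_{i=1}^n\frac{g(Y_i)}{f_0(Y_i)}\ge\rho^{2n}n^{9K}\Big\}\le e^{c/\rho}\,n^{-9K/2}.$$

The sum of these probabilities over the net tends to zero. ♠

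The second lemma describes the dilation of a block. It is deterministic, so all its ingredients may depend on the data.

**Lemma 2** *Assume $A_2$ and $A_4$, and let $[\mu-t,\mu+t]\subseteq N_k$. For $j$ in a nonempty index set $J$, let $\pi_j>0$ and $|v_j|\le1$, with $\sum_J\pi_jv_j=0$. Let $\Gamma_u$ be a mixing distribution with mass $\pi_j$ at $\mu+uv_j$ for $j\in J$, whose other components do not depend on $u$. Then there is a number $\alpha$ such that*

$$|l_n(\Gamma_u)-l_n(\Gamma_0)-\alpha u^2|\le u^3\sum_{i=1}^nq(Y_i),\qquad0\le u\le t .$$

**Proof.** Fix an observation $y$, and write $f(\theta)$ for $f(y;\theta)$. Put $w=\sum_J\pi_j$ and $w_j=\pi_j/w$. Then

$$F(u):=f(y;\Gamma_u)/w=R+\sum_Jw_jf(\mu+uv_j),$$

where $R\ge0$ does not depend on $u$. By the intermediate value theorem, $F(u)=R+f(\zeta)$ for some $\zeta$ within $u$ of $\mu$. Since $\sum_Jw_jv_j=0$, the mean value theorem gives

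$$F'(u)=\sum_Jw_jv_j\{f'(\mu+uv_j)-f'(\mu)\}=u\sum_Jw_jv_j^2f''(\xi_j),$$

with each $\xi_j$ within $u$ of $\mu$. Because $R\ge0$, the second-derivative case of (3) yields

$$\left|\frac{f''(\xi_j)}{R+f(\zeta)}-\frac{f''(\mu)}{R+f(\mu)}\right|\le\frac{|f''(\xi_j)-f''(\mu)|}{f(\zeta)}+\left|\frac{f''(\mu)}{f(\zeta)}-\frac{f''(\mu)}{f(\mu)}\right|\le2q(y)u .$$

Hence $|(\log F)'(u)-2\alpha_yu|\le2q(y)u^2$, where $2\alpha_y=f''(\mu)\sum_Jw_jv_j^2/\{R+f(\mu)\}$. Integrate in $u$ and sum over the observations. ♠

**Proof of Theorem 1.** Put $t=n^{-1/3}$, and let $n$ be large. Conditions $P_0$ and $P_2$ give

$$p_n(\eta)\ge\sqrt n\,\min(\eta,t),\qquad\eta\ge0. \tag{4}$$

Let $M=Eq(Y)+1$. With probability tending to one,

$$\sup_{\mathcal M_K(S)}l_n\le l_n(G_0)+9K\log n\qquad\text{and}\qquad\sum_{i=1}^nq(Y_i)\le Mn. \tag{5}$$

The first bound is Lemma 1 with $\rho=1$ in cases (a) and (b), and follows from the hypothesis in case (c). The second is the law of large numbers. We show that (5) and $E_n$ together force $\hat K_n=K_0$.

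*Step 1: the support points form $K_0$ narrow blocks.* Choose a fitted point within $\epsilon$ of each $\theta_{0k}$. Consecutive chosen points are more than $2\epsilon$ apart, so some gap between them exceeds $2\epsilon/K>\delta_n$. Cut at one such gap for each consecutive pair. This leaves $K_0$ blocks, each containing one chosen point, and the cuts carry a total penalty of $(K_0-1)d_n$.

Fix a block $J$, say the $k$th, and let $s$ be its width. It suffices to prove that $s=0$. By (4), the gaps inside $J$ carry a penalty of at least $\sqrt n\min(s,t)$.

Represent $G_0$ in $\mathcal M_K$ by splitting one of its masses into equal parts. Then $\tilde l_n(G_0)=l_n(G_0)-(K_0-1)d_n-c_0$ for a constant $c_0\ge0$. So $\tilde l_n(\hat G_n)\ge\tilde l_n(G_0)$ implies

$$l_n(\hat G_n)\ge l_n(G_0)-c_0+\sqrt n\min(s,t).$$

Put $L=9K\log n+c_0$, so that $L/\sqrt n\le t/2$. Comparing the last display with (5), we obtain

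$$s\le L/\sqrt n\le t/2\qquad\text{and}\qquad\sup_{\mathcal M_K(S)}l_n\le l_n(\hat G_n)+L. \tag{6}$$

*Step 2: collapse the block.* Suppose that $s>0$. All $\hat\pi_j$ are positive, since $\tilde l_n(\hat G_n)>-\infty$. Let $\mu$ be the $\hat\pi$-weighted mean of the block, and put $v_j=(\hat\theta_j-\mu)/s$ for $j\in J$. Obtain $\Gamma_u$ from $\hat G_n$ by moving these points to $\mu+uv_j$, so that $\Gamma_s=\hat G_n$. Since $|\mu-\theta_{0k}|\le\epsilon+s$, we have $[\mu-t,\mu+t]\subseteq N_k\subseteq S$, and Lemma 2 applies.

Passing from $\hat G_n$ to $\Gamma_0$ removes the penalty inside the block. The adjacent cuts can only lengthen, so by $P_3$ no other penalty changes. As $\hat G_n$ maximizes $\tilde l_n$,

$$\sqrt n\,s\le l_n(\Gamma_s)-l_n(\Gamma_0)\le\alpha s^2+Mns^3 .$$

Dividing by $s^2$ and using (6) gives $\alpha\ge n/L-ML\sqrt n\ge n/(2L)$.

*Step 3: widen the block.* Apply Lemma 2 at $u=t$ and at $u=s\le t/2$:

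$$l_n(\Gamma_t)-l_n(\hat G_n)\ge\alpha(t^2-s^2)-2Mnt^3\ge\frac{3n^{1/3}}{8L}-2M>L .$$

This contradicts (6), because $\Gamma_t\in\mathcal M_K(S)$. Hence every block is a single point, the $k$th lying within $\epsilon$ of $\theta_{0k}$. So $\hat K_n=K_0$, and all the events $B_k$ occur. ♠

**Proof of Theorem 2.** Fix $\delta>0$, and let $\mathcal G=\{G\in\mathcal M_K:\|G-G_0\|\ge\delta\}$, a compact set of parameters. The function $\rho(G)$ is continuous, by (1) and the bound $|\rho(G)-\rho(G')|^2\le\int|f(y;G)-f(y;G')|\,d\nu$. By identifiability, it is therefore bounded on $\mathcal G$ by some $\rho<1$.

Lemma 1 now gives $c>0$ such that, with probability tending to one, $\tilde l_n\le l_n\le l_n(G_0)-cn$ throughout $\mathcal G$. But $\tilde l_n(G_0)=l_n(G_0)-o(n)$, so $P(\hat G_n\in\mathcal G)\to0$. This proves the first claim. By (2), $P(E_n)\to1$ with $S=\Theta$, and Theorem 1(b) gives the second. ♠

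**Proof of Proposition 1.** *The conditions.* Conditions $P_0$–$P_3$ are immediate, with $d_n=2n^{1/4}\log^2n$. The kernel is smooth, which gives $A_2$. For some positive constants $c$ and $C$,

$$f(y;\theta)\ge ce^{-z},\qquad f(y;\theta)+|f'(y;\theta)|\le\exp(Ce^{z/3}). \tag{7}$$

Under $G_0$ the coordinate $Z$ is standard exponential. So $E\sup_\theta|\log f(Y;\theta)|<\infty$, which gives Wald's condition $A_1$.

For $z<1$, the functions $\theta\mapsto f(y;\theta)$ span all products of $1-\chi$ with polynomials of degree at most $17$. By Hermite interpolation, such a product and its first two derivatives can take arbitrary values at six points. This gives the strong identifiability condition $A_3$.

Conditions $A_4$ and $A_5$ concern ratios of densities and their derivatives for $\theta$ near $0.2$ and $0.4$. There the factor $e^{-z}$ cancels, leaving finitely many smooth positive functions of $\theta$. So both conditions hold with a constant $q$.

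*A distant support point.* With probability tending to one, $Z^*=\max_iZ_i$ lies between $0.9\log n+9$ and $1.1\log n$. Choose $\tau\in[0.8,0.9]$ so that $m=Z^*-10\tau$ is an integer. Then $\log h_m\ge n^{0.3}$.

Let $G^*$ be $(1-1/n)G_0$ plus mass $1/n$ at $\tau$. The ratio $f(Y_i;G^*)/f_0(Y_i)$ is at least $1-1/n$ for every $i$. At the observation with $Z_i=Z^*$ it is at least a constant times $h_m/n$. The penalties of $G^*$ are $o(n^{0.3})$, so

$$l_n(\hat G_n)\ge\tilde l_n(G^*)\ge l_n(G_0)+n^{0.3}/2. \tag{8}$$

The interval $[0.1,0.6]$ is regular. By Lemma 1, therefore, $\hat\theta_3>0.6$ with probability tending to one.

*The rate.* Put $r=n^{-0.3}$ and $\mathcal G_n=\{G\in\mathcal M_3:\rho(G)\le1-r^2\}$. By (7), on $z\le1.1\log n$ the ratio $f(y;G)/f_0(y)$ is Lipschitz in the parameters, with constant $\exp\{O(n^{11/30})\}$. So on that range the ratios with $G\in\mathcal G_n$ lie below $\exp\{O(n^{11/30})\}$ functions of the form $f(y;G')/f_0(y)+n^{-2}$, with $G'\in\mathcal G_n$.

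As in Lemma 1, the product of one such function over the sample exceeds $1$ with probability at most $(1-r^2+1/n)^n\le\exp(1-n^{0.4})$. Since $11/30<0.4$, a union bound and (8) give $\rho(\hat G_n)>1-r^2$ with probability tending to one. On that event,

$$\int|f(y;\hat G_n)-f_0(y)|\,d\nu\le2\{1-\rho(\hat G_n)^2\}^{1/2}=O(r).$$

Passing to the binomial marginal shows that $\int Q\,d(\hat G_n-G_0)=O(r)$, uniformly over polynomials $Q$ of degree at most $17$ with bounded coefficients.

Take $Q(\theta)=(\theta-b)\prod_{j=1}^3(\theta-\hat\theta_j)$, first with $b=0.4$ and then with $b=0.2$. Since $\hat\theta_3>0.6$, we get $(a-\hat\theta_1)(a-\hat\theta_2)=O(r)$ for both $a=0.2$ and $a=0.4$. Hence $\hat\theta_1=0.2+O(r)$ and $\hat\theta_2=0.4+O(r)$. The three fitted points are thus well separated, and they have positive proportions, so $\hat K_n=3$. Taking for $Q$ their Lagrange interpolation polynomials gives $(\hat\pi_1,\hat\pi_2,\hat\pi_3)=(1/2,1/2,0)+O(r)$. Therefore $\|\hat G_n-G_0\|=O(r)$. ♠
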